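# Exponentially Accurate Variance Stabilization for Poisson Data: Limits for Diagonal Transforms and a Multiscale Advantage

Claude

*Autonomous unpublished manuscript*

## Abstract

This article constructs an increasing, concave transform $g_*$ such that the variance of $g_*(X)$ lies between $1-e^{-\mu}$ and $1$ whenever $X$ is Poisson with mean $\mu>0$. As $\mu\to\infty$ its error has exact order $\mu^{-1/2}e^{-\mu}$, against $\mu^{-2}$ for Anscombe's transform. Up to sign and an additive constant, $g_*$ is the only transform to reach or beat this order among those which, for large counts, agree with a function that is holomorphic and of polynomial growth on a right half-plane. This analytic class contains every shifted Box-Cox transform. Without any regularity assumption the best order is $e^{-4\mu}$, and only the parity of the count attains it.

The lower bounds extend to multiscale Box-Cox transforms with an arbitrary function in place of the power. For independent and identically distributed Poisson data, and in the sense of the order of the variance error as $\mu\to\infty$, they show that a multiscale transform can dominate Box-Cox. Haar-Fisz, whose error is at most $e^{-2\mu}$, beats every analytic coordinatewise transform. Its four-branch version beats every invertible one.

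KEYWORDS: VARIANCE STABILIZATION, ANSCOMBE TRANSFORM, BOX-COX, HAAR-FISZ, LOWER BOUND

## 1 Introduction

Counts are often square-rooted before analysis, so that their variability no longer depends much on their level. For $X\sim\mathrm{Poiss}(\mu)$ and a real function $g$ on $\{0,1,\dots\}$ write $V_g(\mu)=\operatorname{var}g(X)$, which we always assume to be finite for all $\mu$. The ideal $V_g\equiv1$ is unattainable, because $V_g(\mu)\to0$ as $\mu\to0$. Transforms are therefore compared by how fast $V_g(\mu)$ approaches one as $\mu$ grows.

The error is of order $\mu^{-1}$ for $2\sqrt x$, and Anscombe (1948) reduced it to about $1/(16\mu^2)$ with $2\sqrt{x+3/8}$. Further proposals appear in Freeman and Tukey (1950) and Veevers and Tweedie (1971). Bar-Lev and Enis (1988, 1990) obtain higher-order corrections, and Foi (2009) optimizes the transform numerically. All the error guarantees for increasing transforms that we know of are powers of $1/\mu$.

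Our first result is that the error can be made exponentially small. The transform that does this is

$$g_*(x)=\frac1{\sqrt\pi}\int_0^1\{1-(1-t)^x\}\,t^{-3/2}\,b(t)\,dt,\qquad b(t)=1-\frac t8-\frac{13t^2}{384}-\frac{87t^3}{5120}-\cdots,\tag{1}$$

where the coefficients of $b$ come from a recursion given below.

**Example 1** At $\mu=20$ the leading term of Anscombe's error is $1.6\times10^{-4}$. Theorem 1 guarantees that the error of $g_*$ is below $2.1\times10^{-9}$.

Our motivation comes from Part II of Nason's report on the guard estimator and multiscale variance stabilization (Nason, n.d.; see also Nason, 2014). The report contrasts *diagonal* transforms, such as that of Box and Cox (1964), which treat each observation separately, with the Haar-Fisz and multiscale Box-Cox transforms. Its Section 10.2 records the question of whether a multiscale transform can be proved to dominate Box-Cox. Its simulations, based on likelihood and normality, find no overall winner but favour Haar-Fisz in the Poisson example. We answer the question for Poisson data and the variance criterion, against far more than the Box-Cox family.

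Part I treats diagonal transforms: Section 2 constructs $g_*$ and Section 3 gives two sharp lower bounds. Part II treats multiscale transforms, which are defined in Section 4 and compared in Section 5. Section 6 lists limitations and questions. Proofs are collected in the appendices.

# Part I: Diagonal Transforms

## 2 A New Stabilizing Transform

### 2.1 Definition

Write $(x)_k=x(x+1)\cdots(x+k-1)$, with $(x)_0=1$.

**Definition 1** For integers $i,j,l\ge0$ let

$$w(i,j,l)=\frac{(\frac12)_{i+l}\,(\frac12)_{j+l}}{(l+1)!\,(\frac12)_{i+j+l}}.$$

Set $b_0=1$ and determine $b_1,b_2,\dots$ in turn from

$$\sum_{i+j+l=m}w(i,j,l)\,b_ib_j=0,\qquad m\ge1.\tag{2}$$

Put $b(t)=\sum_mb_mt^m$ and define $g_*$ by (1).

The terms of (2) containing $b_m$ add up to $2b_m$, so the recursion has a unique solution.

**Proposition 1** *We have $\sum_{m\ge1}|b_m|\le3/8$. Hence $b$ is continuous and at least $5/8$ on $[0,1]$, and $g_*$ is strictly increasing and concave on $[0,\infty)$.*

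Appendix A contains the proof.

**Remark 1** No numerical integration is needed. We have $g_*(0)=0$, and termwise integration gives the convergent series

$$g_*(k+1)-g_*(k)=\sum_{m\ge0}b_m\frac{(\frac12)_m\,k!}{\Gamma(k+m+\frac32)}.$$

Each term is a multiple of a beta function. In form, the closest precursor we know is the beta function transform of Veevers and Tweedie (1971).

### 2.2 An Exact Formula for the Variance

**Theorem 1** *There is a random variable $T$ with values in $(1,2)$, whose law does not depend on $\mu$, such that $V_{g_*}(\mu)=1-\mathbb E\,e^{-\mu T}$. In particular $V_{g_*}$ is increasing and*

$$e^{-2\mu}<1-V_{g_*}(\mu)<e^{-\mu}\qquad\text{for all }\mu>0.$$

*As $\mu\to\infty$, we have $1-V_{g_*}(\mu)\sim4b(1)(\pi\mu)^{-1/2}e^{-\mu}$.*

Appendix B contains the proof.

**Remark 2** Equation (2) removes the $\mu^{-m}$ term from the expansion of the variance, and its case $m=1$ corresponds to Anscombe's choice of $3/8$. Formula (1) makes all these corrections at once, in the manner of Borel summation.

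## 3 Lower Bounds

### 3.1 Analytic Transforms

**Definition 2** Call $g$ *analytic* if, for some $x_0$, $C$ and $p$, there is a holomorphic function $\gamma$ on $\{\operatorname{Re}x>x_0\}$ with $|\gamma(x)|\le C(1+|x|)^p$ and $g(k)=\gamma(k)$ for all integers $k>x_0$.

**Example 2** Box-Cox transforms with any power and shift are analytic, as are the Anscombe and Freeman-Tukey transforms. So is $g_*$, because $|1-(1-t)^x|\le|x|t$ when $\operatorname{Re}x\ge1$. The class is closed under linear combinations, products and shifts. It is also closed under arbitrary changes to finitely many values, so it allows any look-up table for small counts.

**Theorem 2** *Let $g$ be analytic and suppose that $V_g(\mu)-1=o(\mu^{1/2}e^{-\mu})$ as $\mu\to\infty$. Then $g=\pm g_*+\text{constant}$ on $\{0,1,\dots\}$.*

Appendix C contains the proof. Thus no analytic transform has error $o(\mu^{-1/2}e^{-\mu})$. Every essentially different one is worse than $g_*$ by a factor of at least order $\mu$ along some sequence $\mu\to\infty$. The requirement concerns only large means, yet it fixes the transform even at the counts $0$ and $1$.

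### 3.2 Arbitrary Transforms

Some restriction is needed in Theorem 2, since $(-1)^X$ has variance $1-e^{-4\mu}$. This transform is of no practical use, but it is the extreme case.

**Theorem 3** *Let $g$ be arbitrary and suppose that $V_g(\mu)-1=O(e^{-4\mu})$ as $\mu\to\infty$. Then $g(k)=\pm(-1)^k+\text{constant}$. In particular, no one-to-one transform has error $O(e^{-4\mu})$.*

Appendix D contains the proof.

# Part II: Multiscale Transforms

## 4 Transformations

From now on $X_1,\dots,X_n$ are independent $\mathrm{Poiss}(\mu)$ variables and $n\ge2$ is fixed. The diagonal transform built from $g$ is $Y_i=g(X_i)$.

### 4.1 Haar-Fisz with $R$ Branches

Let $n=R^J$ for integers $R\ge2$ and $J\ge1$. For $0\le l\le J$ cut the data into consecutive blocks of length $R^l$, and let $M_l(i)$ be the mean of the block containing $i$. With $0/0=0$, define

$$Y_i=\bar X+\sum_{l=1}^J\frac{M_{l-1}(i)-M_l(i)}{M_l(i)^{1/2}}.\tag{3}$$

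The data can be recovered from $Y$ by working from coarse blocks to fine ones. For $R=2$ this is the Haar-Fisz transform of Fryzlewicz and Nason (2004), based on Fisz (1955). It is equation (17) of Nason's report with $\lambda=1/2$.

### 4.2 The Multiscale Transform Built from $g$

Let $n=2^J$. In the block of length $2^l$ containing $i$, let $S_l(i)$ be the total of the half containing $i$ and $S_l'(i)$ the total of the other half. Define

$$Y_i=\bar X+\sum_{l=1}^J2^{-(l+1)/2}\,[\,g\{S_l(i)\}-g\{S_l'(i)\}\,].\tag{4}$$

The idea is due to Zhang et al. (2008). When $g$ is a multiple of a Box-Cox function, (4) is Nason's multiscale Box-Cox transform with the level weights of his equation (17).

## 5 Comparison of Stabilization Errors

The term $\bar X$ in (3) and (4) only carries the overall level. We therefore assess a transform through the sample variance of its output, defining

$$\operatorname{err}(\mu)=\mathbb E\Big\{\frac1{n-1}\sum_{i=1}^n(Y_i-\bar Y)^2\Big\}-1.$$

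For a diagonal transform this is $V_g(\mu)-1$.

**Theorem 4** *For independent $\mathrm{Poiss}(\mu)$ data and fixed $n$ the following hold.*

1. *The Haar-Fisz transform (3) has $|\operatorname{err}(\mu)|\le e^{-R\mu}$ for all $\mu>0$.*
2. *If $g$ is analytic, then the diagonal transform and the multiscale transform (4) both satisfy $\limsup_{\mu\to\infty}\mu^{1/2}e^{\mu}|\operatorname{err}(\mu)|>0$. For $g=g_*$ both upper limits are finite.*
3. *If $g$ is any function not of the form $\pm(-1)^k+\text{constant}$, then both satisfy $\limsup_{\mu\to\infty}e^{4\mu}|\operatorname{err}(\mu)|=\infty$.*

Appendix E contains the proof. Part 1 is just the classical formula for the mean of Pearson's statistic, and the new content is in parts 2 and 3. Ordinary Haar-Fisz has twice the best exponent available to any analytic $g$, whether $g$ is used diagonally or across scales. With $R=4$ it has a better order of error than every one-to-one $g$.

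## 6 Discussion and Questions

**Remark 3** The dominance in Theorem 4 concerns the order of the error for large $\mu$. It does not hold at each $\mu$, since any non-constant transform can be rescaled to have zero error at a chosen mean. It also makes no claim about likelihood or normality.

**Remark 4** Consider the supremum of those $c$ for which some strictly increasing $g$, not necessarily analytic, has error $O(e^{-c\mu})$. Theorems 1 and 3 place it in $[1,4]$. We have not determined it, and so do not know whether such a transform can match Haar-Fisz with $R=2$.

**Remark 5** The construction rests on a simple formula for the covariance of $(1-s)^X$ and $(1-t)^X$. Is there an analogue of $g_*$ for negative binomial counts?

## A Proof of Proposition 1

For formal power series $p,q$ define the symmetric bilinear form $B(p,q)=\sum_{i,j,l}w(i,j,l)p_iq_jt^{i+j+l}$. Definition 1 says that $B(b,b)=1$. Since $w(i,0,l)=(\frac12)_l/(l+1)!$,

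$$B(p,1)=p(t)\sum_{l\ge0}\frac{(\frac12)_l\,t^l}{(l+1)!}=\frac{2p(t)}{1+\sqrt{1-t}}.$$

Write $b=1-c$, so that $c_0=0$. Expanding $B(b,b)=1$ and rearranging gives

$$c=\tfrac14\big(1-\sqrt{1-t}\big)+\tfrac14\big(1+\sqrt{1-t}\big)B(c,c).\tag{5}$$

The absolute values of the coefficients of $1-\sqrt{1-t}$ sum to $1$, and those of $1+\sqrt{1-t}$ sum to $3$.

Next, $w(i+1,j,l)/w(i,j,l)=(i+l+\frac12)/(i+j+l+\frac12)\le1$, and likewise in $j$. Hence $\sum_lw(i,j,l)\le2$ always, and for $i,j\ge1$

$$\sum_lw(i,j,l)\le\sum_lw(1,1,l)=\sum_{k\ge1}\frac{(\frac12)_k}{k!\,(k+\frac12)}=\int_0^1\frac{(1-t)^{-1/2}-1}{\sqrt t}\,dt=\pi-2.$$

Let $N_m=\sum_{i\le m}|c_i|$. The coefficients of $B(c,c)$ up to degree $m$ involve only $c_1,\dots,c_{m-1}$, so (5) gives

$$N_m\le\tfrac14+\tfrac34(\pi-2)N_{m-1}^2.$$

As $N_0=0$ and $\frac14+\frac34(\pi-2)(\frac38)^2<\frac38$, induction gives $N_m\le\frac38$ for all $m$.

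Finally, (1) is a mixture, with positive weights, of the strictly increasing concave functions $x\mapsto1-(1-t)^x$. ∎

## B Proof of Theorem 1

Put $\rho(t)=\pi^{-1/2}t^{-3/2}b(t)>0$ on $(0,1)$. Since $\mathbb E(1-t)^X=e^{-\mu t}$,

$$\operatorname{cov}\{(1-s)^X,(1-t)^X\}=e^{-\mu(s+t-st)}-e^{-\mu(s+t)}=\mu\int_{s+t-st}^{s+t}e^{-\mu\tau}d\tau.$$

The bound $0\le1-(1-t)^X\le tX$ justifies Fubini's theorem, which gives

$$V_{g_*}(\mu)=\mu\int_0^\infty e^{-\mu\tau}D(\tau)\,d\tau,\qquad D(\tau)=\iint_{s+t-st<\tau<s+t}\rho(s)\rho(t)\,ds\,dt.\tag{6}$$

**i. We show that $D=1$ on $(0,1)$.** For such $\tau$ the region in (6) is $0<s<\tau$, $\tau-s<t<(\tau-s)/(1-s)$. Replace $b(s)b(t)$ by $s^it^j$. The inner integral of $t^{j-3/2}$ is

$$(\tau-s)^{j-1/2}\,\frac{(1-s)^{1/2-j}-1}{j-\frac12}=(\tau-s)^{j-1/2}\sum_{l\ge0}\frac{(j+\frac12)_l}{(l+1)!}s^{l+1}.$$

Multiply by $\pi^{-1}s^{i-3/2}$ and integrate these positive terms over $s$. With $m=i+j+l$, the beta integral gives $\sum_lw(i,j,l)(\frac12)_m\tau^m/m!$.

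Now sum against $b_ib_j$. The sum converges absolutely by Appendix A, and (2) yields

$$D(\tau)=\sum_{m\ge0}\frac{(\frac12)_m\tau^m}{m!}\sum_{i+j+l=m}w(i,j,l)b_ib_j=1.$$

**ii. We show that $D(1)=1$.** Let $\frac12\le\tau\le1$ and $\delta<\frac14$. For $s<\delta$ the admissible $t$ form an interval of length at most $s$ inside $(\frac14,1)$. So the part of $D(\tau)$ with $s<\delta$ is $O(\sqrt\delta)$ uniformly in $\tau$, as is the part with $t<\delta$. Elsewhere the integrand is bounded. Letting $\tau\uparrow1$ and then $\delta\downarrow0$ gives $D(1)=1$.

For $\tau\ge1$ the constraint $s+t-st<\tau$ holds automatically. Hence $\rho(s)\rho(t)$ is a probability density on $\{s+t>1\}$. If $T=s+t$ under this density, then $D(\tau)=\mathbb P(T>\tau)$ for all $\tau>0$, and (6) becomes $V_{g_*}(\mu)=1-\mathbb Ee^{-\mu T}$.

**iii. We find the asymptotic error.** Consider $\mathbb P(T\le1+y)$ as $y\downarrow0$, with $\delta$ fixed. The region $s,t\ge\delta$ contributes $O(y)$. For $s<\delta$, the variable $t$ ranges over an interval of length $\min(s,y)$ inside $(1-\delta,1)$, and

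$$\int_0^\delta s^{-3/2}\min(s,y)\,ds=4\sqrt y+O(y).$$

The region $t<\delta$ is symmetric. Since $b$ is continuous and $\delta$ is arbitrary, $\mathbb P(T\le1+y)\sim8b(1)\sqrt y/\pi$. Therefore

$$\mathbb Ee^{-\mu T}=\mu e^{-\mu}\int_0^\infty e^{-\mu y}\,\mathbb P(T\le1+y)\,dy\sim\frac{4b(1)e^{-\mu}}{\sqrt{\pi\mu}}.\qquad∎$$

## C Proof of Theorem 2

### C.1 Preliminaries

For analytic $f$ define the entire functions

$$h_f(z)=e^{-z}\sum_{k\ge0}f(k)\frac{z^k}{k!},\qquad V_f(z)=h_{f^2}(z)-h_f(z)^2.$$

At $z=\mu$ these are the mean and variance of $f(X)$. Note that $h_f'=h_{\Delta f}$, where $\Delta f(k)=f(k+1)-f(k)$ is again analytic. Parseval's identity for the Charlier polynomials gives the standard expansion

$$V_f(z)=\sum_{k\ge1}\frac{z^k}{k!}\,h_f^{(k)}(z)^2\tag{7}$$

for $z>0$. By Lemma 1 below, $h_f$ has exponential type. So the series converges locally uniformly, and (7) holds for all complex $z$.

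**Lemma 1** *If $f$ is analytic, then $|h_f(z)|\le C(1+|z|)^q\max(1,e^{-\operatorname{Re}z})$ on $\mathbb C$ for some $C$ and $q$.*

*Proof.* Take $\gamma,x_0,p$ as in Definition 2 and a positive integer $q\ge\max(p+2,x_0+1)$. The function $\phi(x)=\gamma(x)/\{x(x-1)\cdots(x-q+1)\}$ is holomorphic and $O(|x|^{-2})$ on $\operatorname{Re}x\ge q-\frac12$. Laplace inversion along the boundary line gives $\phi(k)=\int_0^\infty e^{-ky}\psi(y)\,dy$ for $k\ge q$, with $|\psi(y)|\le Ce^{(q-1/2)y}$. Thus

$$\sum_{k\ge q}f(k)\frac{z^k}{k!}=z^q\int_0^\infty\exp(ze^{-y})\,e^{-qy}\psi(y)\,dy,$$

whose modulus is at most $2C|z|^q\max(1,e^{\operatorname{Re}z})$. Add the first $q$ terms and multiply by $e^{-z}$. ∎

**Lemma 2** *Let $\phi$ be entire of exponential type, with $|\phi(z)|\le C|1+z|^q$ on the imaginary axis, where $q\ge0$.*

*(a) If $\phi(\mu)=O(e^{-c\mu})$ as $\mu\to\infty$, then $|\phi(z)|\le C|1+z|^qe^{-c\operatorname{Re}z}$ for $\operatorname{Re}z\ge0$, with the same $C$.*

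*(b) If $\phi(\mu)=O(\mu^{-p})$ with $p>0$, then there are $\delta\in(0,\frac12)$ and $C'$ such that*

$$|\phi^{(j)}(z)|\le C'j!\,(\delta|z|)^{-j}|z|^{1/4-p}\qquad(j\ge0,\ |z|\ge2,\ |\arg z|\le\delta).$$

*Proof.* We use the Phragmén-Lindelöf principle: a function of exponential type in a quadrant that is bounded on the boundary is bounded inside.

For (a), apply it to $e^{cz}\phi(z)/(1+z)^q$ in the first and fourth quadrants. This function is then bounded in the half-plane, and hence bounded by its supremum on the imaginary axis.

For (b), apply it to $\phi(z)z^p\exp\{\pm i(p+q)(\log z)^2/\pi\}$ in the same two quadrants with the unit disc removed. This gives $|\phi(z)|\le C''|z|^{-p+2(p+q)|\arg z|/\pi}$. For small $\delta$ the exponent is at most $\frac14-p$ when $|\arg z|\le3\delta$. Cauchy's estimate on the circle of radius $\delta|z|$ about $z$ finishes the proof. ∎

**Lemma 3** *Let $f$ be analytic and $0<\kappa<1$. Write $r=|z|$ and $x=\operatorname{Re}z$. As $r\to\infty$ and $\arg z\to0$,*

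$$\sum_{k>\kappa x}\frac{r^k}{k!}|h_f^{(k)}(z)|^2\le\exp\{-\kappa(1-\log\kappa)r+o(r)\}.$$

*Proof.* For $k\le x$, Lemma 1 and Cauchy's estimate with radius $x$ give $|h_f^{(k)}(z)|\le C(1+2r)^qk!\,x^{-k}$. By Stirling's formula the $k$th term is at most $\exp\{-s(1-\log s)r+o(r)\}$, uniformly in $s=k/x\in[\kappa,1]$. The function $s(1-\log s)$ increases on $(0,1]$ to the value $1$.

For $k>x$, radius $k$ gives $|h_f^{(k)}(z)|\le C'k^{q+1}e^{-x}$. These terms total at most $e^{r-2x+o(r)}=e^{-r+o(r)}$. ∎

### C.2 The Main Argument

We compare $g$ with $g_*$ at points where the derivative of the difference of their means behaves like a pure exponential. At such points the difference of their variances cannot be small.

**i. The leading behaviour of $g$.** By (7), $\mu h_g'(\mu)^2\le V_g(\mu)=O(1)$. Apply Lemma 2(b) to $h_g'$ with $p=\frac12$. The $k$th term of (7) at $z=\mu$ is then at most $C\mu^{1/2}(k-1)!\,(\delta^2\mu)^{1-k}$. So the terms with $2\le k\le\delta^2\mu/2$ total $O(\mu^{-1/2})$. The later terms are exponentially small by Lemma 3.

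Hence $\mu h_g'(\mu)^2=1+O(\mu^{-1/2})$. As $h_g'$ is real and continuous, we may change the sign of $g$ if necessary and assume that $h_g'(\mu)=\mu^{-1/2}+O(\mu^{-1})$. The same estimate holds for $h_{g_*}'(\mu)=\int_0^1e^{-\mu t}t\rho(t)\,dt$.

Put $f=g-g_*$ and $u=h_f'$, so that $u(\mu)=O(\mu^{-1})$. Since $\mathbb E\{f(X)(1-s)^X\}=e^{-\mu s}h_f(\mu-\mu s)$, the covariance of $f(X)$ and $g_*(X)$ is $L(\mu)$, where

$$L(z)=\int_0^1e^{-zs}\{h_f(z)-h_f(z-zs)\}\rho(s)\,ds.$$

This function is entire, so on all of $\mathbb C$

$$V_g-V_{g_*}=2L+V_f.\tag{8}$$

Let $a=\sup\{c\ge0:u(\mu)=O(e^{-c\mu})\}$. In steps ii to v we suppose that $a<1$ and reach a contradiction.

**ii. Choice of points.** Put $v(z)=e^{az}u(z)$. By Lemma 2(a), letting $c\uparrow a$ if $a>0$, we have $|v(z)|\le C|1+z|^q$ for $\operatorname{Re}z\ge0$. By the definition of $a$, there are $\mu_j\to\infty$ and positive $\epsilon_j\to0$ with $|v(\mu_j)|\ge\exp(-\epsilon_j^2\mu_j)$. Enlarge $\epsilon_j$ if necessary so that $\epsilon_j^2\mu_j\ge\log\mu_j$.

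Following the device behind Ekeland's (1974) variational principle, let $z_j$ maximize $|v(z)|e^{-\epsilon_j|z-\mu_j|}$ over $\operatorname{Re}z\ge0$. Then $|v(z_j)|\ge|v(\mu_j)|$, and the triangle inequality gives

$$|v(\zeta)|\le|v(z_j)|\,e^{\epsilon_j|\zeta-z_j|}\qquad(\operatorname{Re}\zeta\ge0).\tag{9}$$

The distance $d_j=|z_j-\mu_j|$ satisfies

$$\epsilon_jd_j\le\epsilon_j^2\mu_j+\log C+q\log(1+\mu_j)+qd_j/\mu_j,$$

so $d_j=O(\epsilon_j\mu_j)=o(\mu_j)$.

Write $z=z_j=re^{i\theta}$ and $x=\operatorname{Re}z$. We have shown that $r\to\infty$, $\theta\to0$ and

$$|u(z)|\ge e^{-ar-o(r)}.\tag{10}$$

By (9) and the theorems of Montel and Liouville, $v(z+\zeta)/v(z)\to1$ locally uniformly in $\zeta$.

**iii. The linear term.** Substituting $s=y/r$ in $L$ gives

$$\frac{L(z)}{\sqrt r\,u(z)}=\frac{e^{i\theta}}{\sqrt\pi}\int_0^re^{-ye^{i\theta}}y^{-3/2}b(y/r)\int_0^ye^{a\xi e^{i\theta}}\,\frac{v(z-\xi e^{i\theta})}{v(z)}\,d\xi\,dy.$$

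By (9), the outer integrand is bounded by a constant times $y^{-1/2}e^{-(\cos\theta-a-\epsilon_j)y}$. Since $a<1$, dominated convergence gives

$$\frac{L(z)}{\sqrt r\,u(z)}\to\frac1{\sqrt\pi}\int_0^\infty e^{-y}y^{-3/2}\int_0^ye^{a\xi}\,d\xi\,dy>0.\tag{11}$$

**iv. The quadratic term.** We use (7) to show that $V_f(z)=o\{\sqrt r\,|u(z)|\}$.

Suppose first that $a>0$. For $k\le ax$, Cauchy's estimate with radius $(k-1)/a$ gives $|u^{(k-1)}(z)|\le a^ke^{-ax+o(r)}$ uniformly, the case $k=1$ being immediate. These terms of (7) total at most $\exp\{-(2a-a^2)r+o(r)\}$ in modulus. The others are covered by Lemma 3 with $\kappa=a$. Both $2a-a^2$ and $a(1-\log a)$ exceed $a$, so (10) gives the claim.

Now suppose that $a=0$, so that $v=u$. Lemma 2(b), applied to $u$ with $p=1$, gives a $\delta$ such that

$$r^k|h_f^{(k)}(z)|/k!\le C\delta^{1-k}r^{1/4}.$$

For $k\le\delta x/2$, inequality (9) and Cauchy's estimate with radius $2(k-1)/\delta$ also give

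$$|h_f^{(k)}(z)|\le|u(z)|\,\big(\tfrac12\delta e^{2\epsilon_j/\delta}\big)^{k-1}.$$

Multiplying the two bounds and summing a geometric series shows that these terms total $O\{r^{1/4}|u(z)|\}$. The others are exponentially small by Lemma 3, whereas $|u(z)|\ge e^{-o(r)}$. The claim follows again.

**v. The contradiction.** By (8), (10), (11) and step iv,

$$|V_g(z)-V_{g_*}(z)|\ge e^{-ar-o(r)}.$$

Fix $c\in(a,1)$. The hypothesis and Theorem 1 give $V_g(\mu)-V_{g_*}(\mu)=O(e^{-c\mu})$. Lemmas 1 and 2(a) then bound the left side above by $e^{-cr+o(r)}$, which is impossible. Hence $a\ge1$.

**vi. Conclusion.** Lemma 2(a), with $c\uparrow1$, shows that $e^zu(z)$ has polynomial growth in the right half-plane. Lemma 1 gives the same in the left half-plane. So $e^zu(z)=\sum_k\Delta f(k)z^k/k!$ is a polynomial, and $f$ is eventually constant. Subtract that constant from $g$.

If $f$ is not now identically zero, let $m$ be the largest integer with $f(m)\ne0$. Then $V_f(\mu)=O(\mu^me^{-\mu})$. Since $h_{g_*}(\mu)\sim2\sqrt\mu$,

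$$L(\mu)=\sum_{k\le m}f(k)\{g_*(k)-h_{g_*}(\mu)\}\frac{e^{-\mu}\mu^k}{k!}\sim-\frac{2f(m)}{m!}\mu^{m+1/2}e^{-\mu}.$$

By (8) and Theorem 1, $V_g(\mu)-1$ has exact order $\mu^{m+1/2}e^{-\mu}$, contrary to the hypothesis. Hence $f=0$. ∎

## D Proof of Theorem 3

We use the lemma that underlies Hardy's (1933) uncertainty principle. It states that if $W$ is entire, $|W(z)|\le Ce^{\alpha|z|}$ on $\mathbb C$ and $|W(x)|\le Ce^{-\alpha x}$ for $x\ge0$, where $\alpha>0$, then $W(z)=W(0)e^{-\alpha z}$.

For independent $\mathrm{Poiss}(\mu)$ variables $X_1,X_2$,

$$V_g(\mu)=\tfrac12\mathbb E\{g(X_1)-g(X_2)\}^2=e^{-2\mu}\sum_{N\ge0}v_N\mu^N,\qquad v_N=\frac12\sum_{j+k=N}\frac{\{g(j)-g(k)\}^2}{j!\,k!}.$$

Put $W(z)=\sum_Nv_Nz^N-e^{2z}$. As $v_N\ge0$ and $V_g$ is bounded, $|W(z)|\le(1+\sup V_g)e^{2|z|}$. Also $W(\mu)=e^{2\mu}\{V_g(\mu)-1\}=O(e^{-2\mu})$ and $W(0)=-1$.

Hardy's lemma gives $\sum_Nv_Nz^N=2\sinh2z$. So $v_N=0$ for even $N$, which makes $g$ constant on the even integers and on the odd integers. Finally, $\{g(1)-g(0)\}^2=v_1=4$. ∎

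## E Proof of Theorem 4

In (3) and (4), the level $l$ term is constant on blocks of level $l-1$ and sums to zero over each block of level $l$. The levels are therefore orthogonal vectors, and $\sum_i(Y_i-\bar Y)^2$ is a sum of one contribution from each block.

**i.** For (3), a block contributes Pearson's statistic for its $R$ sub-block totals. Given a positive block total these are multinomial with equal probabilities, so the statistic has mean $R-1$. A block with total zero contributes nothing. Hence

$$\operatorname{err}(\mu)=-\sum_{l=1}^J\frac{(R-1)R^{J-l}}{n-1}\exp(-R^l\mu).$$

The weights sum to one, which proves part 1.

**ii.** For diagonal transforms, parts 2 and 3 follow directly from Theorems 1 to 3. For (4), a block with half-totals $S,S'$ contributes $\{g(S)-g(S')\}^2/2$. With $E=V_g-1$ this gives

$$\operatorname{err}(\mu)=\frac{n}{2(n-1)}\sum_{l=1}^J2^{1-l}E(2^{l-1}\mu).\tag{12}$$

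The assertion about $g_*$ follows from Theorem 1.

Now suppose that $\operatorname{err}$ is bounded for large $\mu$, since otherwise there is nothing to prove. As $E\ge-1$, equation (12) shows that $E$ is also bounded for large $\mu$. Isolate the term $l=1$ and use $\sum_{l=2}^J2^{1-l}=1-2/n$. This gives

$$\sup_{\nu\ge\mu}|E(\nu)|\le(n-1)\sup_{\nu\ge\mu}|\operatorname{err}(\nu)|.$$

So if $\operatorname{err}$ were $o(\mu^{-1/2}e^{-\mu})$, or $O(e^{-4\mu})$, the same would be true of $E$. The diagonal case excludes these under the hypotheses of parts 2 and 3 respectively. ∎

## References

Anscombe, F. J. (1948) The transformation of Poisson, binomial and negative-binomial data. *Biometrika*, 35, 246–254.

Bar-Lev, S. K. and Enis, P. (1988) On the classical choice of variance stabilizing transformations and an application for a Poisson variate. *Biometrika*, 75, 803–804.

Bar-Lev, S. K. and Enis, P. (1990) On the construction of classes of variance stabilizing transformations. *Statist. Probab. Lett.*, 10, 95–100.

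Box, G. E. P. and Cox, D. R. (1964) An analysis of transformations. *J. R. Statist. Soc.* B, 26, 211–252.

Ekeland, I. (1974) On the variational principle. *J. Math. Anal. Appl.*, 47, 324–353.

Fisz, M. (1955) The limiting distribution of a function of two independent random variables and its statistical application. *Colloq. Math.*, 3, 138–146.

Foi, A. (2009) Optimization of variance-stabilizing transformations. Preprint, Tampere University of Technology.

Freeman, M. F. and Tukey, J. W. (1950) Transformations related to the angular and the square root. *Ann. Math. Statist.*, 21, 607–611.

Fryzlewicz, P. and Nason, G. P. (2004) A Haar-Fisz algorithm for Poisson intensity estimation. *J. Comput. Graph. Statist.*, 13, 621–638.

Hardy, G. H. (1933) A theorem concerning Fourier transforms. *J. London Math. Soc.*, 8, 227–231.

Nason, G. P. (n.d.) Technical report on a new class of location measures, the guard estimator and multiscale variance stabilization. University of Bristol.

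Nason, G. P. (2014) Multiscale variance stabilization via maximum likelihood. *Biometrika*, 101, 499–504.

Veevers, A. and Tweedie, M. C. K. (1971) Variance-stabilizing transformation of a Poisson variate by a beta function. *Appl. Statist.*, 20, 304–308.

Zhang, B., Fadili, J. M. and Starck, J.-L. (2008) Wavelets, ridgelets, and curvelets for Poisson noise removal. *IEEE Trans. Image Process.*, 17, 1093–1108.
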